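\documentclass[12pt,amsmath]{revtex4}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cP}{{\cal P}}
\newcommand{\M}{{\sf M}}
\newcommand{\wh}{w_{\rm wh}}

\begin{document}

\title{Rate-function bounds for the Lyapunov exponents of isotropic systems with reversible or Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study linear systems $\partial_t x=A(t)x$ with stationary isotropic matrix noise of non-zero correlation time. Il'yn, Kopyev, Sirota and Zybin proposed a formula for their generalized Lyapunov exponents in terms of the rate function of the diagonal elements of $A$. We show that it fails for Ornstein--Uhlenbeck strain at every correlation time, and we prove an inequality that replaces it. Let $A$ be a function of a reversible Markov process, Gaussian or not, subject to an exponential moment condition. Then the diagonal rate function bounds explicitly, at every finite time, all joint moments of non-negative order of the stretching factors of lengths, areas and volumes. In the ergodic case it also bounds the Lyapunov spectrum. For traceless noise with a quadratic rate function, the proposed formula is the exact supremum of these growth rates. For traceless Gaussian noise with any non-negative integrable correlation function, the same bound holds for moments whose orders are zero or at least two.
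\end{abstract}

\maketitle

\section{Introduction}

Linear equations with random coefficients govern the stretching of material lines and surfaces by a smooth random flow, and hence the mixing of scalars and the growth of magnetic fields \cite{FGV}. For isotropic Gaussian white noise the growth rates are known in closed form \cite{LeJan,Baxendale,Newman,FGV}. This paper deals with noise that has memory and need not be Gaussian.

Let $d\ge2$ and let $Q$ solve
\begin{equation}
\partial_tQ=A(t)Q,\qquad Q(0)={\bf 1}.
\end{equation}
Throughout, $A$ is a stationary process of real $d\times d$ matrices. It is isotropic: the processes $OAO^T$ and $A$ have the same law for each $O\in O(d)$. Put $E_k=\|Qe_1\wedge\dots\wedge Qe_k\|$ and
\begin{equation}
w_T(\eta)=\frac1T\ln\left\langle E_1^{\eta_1-\eta_2}\cdots E_{d-1}^{\eta_{d-1}-\eta_d}E_d^{\eta_d}\right\rangle,
\qquad w(\eta)=\limsup_{T\to\infty}w_T(\eta),
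\end{equation}
where the $E_k$ are taken at time $T$. The values $w(\eta)$ are the generalized Lyapunov exponents (GLE). We call $\eta$ \emph{ordered} if $\eta_1\ge\dots\ge\eta_d$. For ergodic noise, the Lyapunov exponents (LE) are given by $\lambda_1+\dots+\lambda_k=\lim T^{-1}\ln E_k$.

The diagonal elements of $A$ define the much simpler, commutative quantities
\begin{equation}
w_\alpha(z)=\limsup_{T\to\infty}\frac1T\ln\left\langle e^{\int_0^T\sum_kz_kA_{kk}\,dt}\right\rangle,
\qquad J_\alpha(v)=\sup_z\,\bigl(z\cdot v-w_\alpha(z)\bigr).
\end{equation}
We call $J_\alpha$ the diagonal rate function. Il'yn, Kopyev, Sirota and Zybin \cite{IKSZ}, continuing \cite{ISZ}, used a functional integral to obtain
\begin{equation}\label{claim}
w(\eta)=w_\alpha(\eta+\rho)-w_\alpha(\rho),\qquad \lambda=\nabla w_\alpha(\rho),\qquad \rho_k=\frac{d+1}2-k,
\end{equation}
for continuous noise with finite correlation time. (Our $\rho$ is their $\eta_0$.) One consequence of (\ref{claim}), the symmetry of $w$ in the components of $\eta+\rho$, holds for all isotropic flows \cite{SIKZ}.

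On the other hand, studies of particular models show that the exponents depend on the correlation time. These include Gaussian strain \cite{CFKL,FGV}, telegraph noise \cite{FMA}, expansions in the Kubo number \cite{GM} and renewing flows \cite{AKK}. The slow-strain estimate reviewed in \cite{FGV} already conflicts with (\ref{claim}). We prove that (\ref{claim}) fails for Ornstein--Uhlenbeck strain at \emph{every} positive correlation time.

Our main purpose is to find what the diagonal rate function does say about the exponents. We use two hypotheses, in which $\|\cdot\|$ is the Frobenius norm.
\begin{itemize}
\item[(H1)] $A(t)=a(Y_t)$, where $a$ is measurable and $Y$ is a stationary reversible Markov process with right-continuous paths in a Polish space.
\item[(H2)] $\limsup_{T\to\infty}T^{-1}\ln\langle\exp\int_0^T\psi(\|A\|)dt\rangle<\infty$ for some measurable $\psi\ge0$ with $\psi(r)/r\to\infty$ as $r\to\infty$.
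\end{itemize}
The process $A$ itself need not be Markovian or continuous. Examples are bounded functions of reversible diffusions or jump processes, and finite sums of independent Ornstein--Uhlenbeck processes.

Under (H1) and (H2), Theorem~\ref{main} bounds $w_T(\eta)$, for all ordered $\eta$ and all $T$, by an explicit convex combination of at most $d$ values of $w_\alpha$. For instance, for traceless $A$ and $p>0$,
$$
\frac1T\ln\langle E_k^p\rangle\le\frac{p(p+d)}{(p+d/2)^2}\;w_\alpha\bigl((p+d/2)\,\omega_k\bigr),
\qquad \omega_k=e_1+\dots+e_k .
$$
For ergodic noise the theorem also gives
$$
J_\alpha(\lambda)\le\tfrac12\,\rho\cdot\lambda .
$$
No small parameter is involved. For traceless noise with quadratic $w_\alpha$, the bound on the GLE equals the right-hand side of (\ref{claim}) and is the best possible (Theorem~\ref{sharp}). Theorem~\ref{gauss} removes (H1) for traceless Gaussian noise whose strain spectrum is largest at zero frequency. It has an explicit remainder, which vanishes unless some $\eta_i-\eta_j$ lies in $(0,2)$.

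The proof of Theorem~\ref{main} builds on three known ideas: the Donsker--Varadhan variational principle \cite{DV}, the isometric action of a semisimple group on mixed $L^p$ spaces \cite{Cowling}, and the Stroock--Varopoulos inequality \cite{Stroock,Varopoulos}. We extend the last of these to mixed norms and adapt the norm to $\eta$. The closest rigorous work known to us is the identity of Bedrossian, Blumenthal and Punshon-Smith \cite{BBPS} between the top LE of a diffusion and a Fisher information, which they use for lower bounds. Our inequality for $\lambda$ is akin to that identity, used in the opposite direction.

\subsection{Iwasawa decomposition}

For an invertible matrix $g$ and $R\in O(d)$, write
$$
gR=(g*R)\,DZ,\qquad D=\diag\bigl(e^{\ell_1(g,R)},\dots,e^{\ell_d(g,R)}\bigr),
$$
with $g*R$ orthogonal and $Z$ upper triangular with unit diagonal. Then $\ln E_k=\sum_{i\le k}\ell_i(Q,{\bf 1})$. By isotropy, the law of $\ell(Q,R)=\ell(R^TQR,{\bf 1})$ does not depend on $R$. Hence
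\begin{equation}\label{haar}
e^{Tw_T(\eta)}=\left\langle\int e^{\eta\cdot\ell(Q(T),R)}\,dR\right\rangle,
\qquad \lambda=\lim_{T\to\infty}\frac1T\langle\ell(Q(T),{\bf 1})\rangle,
\end{equation}
where $dR$ is the normalized Haar measure. The second formula holds for ergodic integrable $A$. It follows from the Oseledets theorem \cite{Oseledets} and the bound $|\ell|\le\int_0^T\|A\|dt$, a consequence of (\ref{integral}) below.

Section II prepares a scalar estimate. Section III constructs a norm in which the motion of the frame $R$ is an isometry. Section IV combines the two and then treats Gaussian noise. Three calculations are placed in the appendices.

\section{One-dimensional case}

\subsection{Growth rate and Dirichlet form}

Let $\mu$ be the law of $Y_0$ and $P_t=e^{tL}$ the semigroup of $Y$, which is self-adjoint in $L^2(\mu)$. The mean of the solution of $\partial_tx=V(Y_t)x$, $x(0)=1$, grows at the rate
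$$
\Lambda(V)=\limsup_{T\to\infty}\frac1T\ln\left\langle e^{\int_0^TV(Y_t)dt}\right\rangle .
$$
To avoid questions about domains we work with the bounded generator $L_h=(P_h-1)/h$ and its form $\cE_h(u)=-(u,L_hu)$.

\begin{lemma}\label{scalar}
For bounded real $V$ and $u$,
$$
\int Vu^2d\mu-\cE_h(u)\le\bigl(\Lambda(V)+4h\|V\|_\infty^2\bigr)\int u^2d\mu .
$$
\end{lemma}

\noindent\emph{Proof.} The function $v=P_hu$ is bounded and lies in the domain of $L$. By the Feynman--Kac formula,
$$
(v,e^{T(L+V)}v)\le\|v\|_\infty^2\left\langle e^{\int_0^TV(Y_t)dt}\right\rangle .
$$
Apply Jensen's inequality to the spectral measure of $L+V$ and let $T\to\infty$. This gives $\int V'v^2d\mu\le-(v,Lv)$, where $V'=V-\Lambda(V)$. Since $|V'|\le2\|V\|_\infty$,
$$
\int V'(u^2-v^2)d\mu\le4\|V\|_\infty\|u\|_2\|u-v\|_2\le h^{-1}\|u-v\|_2^2+4h\|V\|_\infty^2\|u\|_2^2 .
$$
Finally, $-(v,Lv)+h^{-1}\|u-v\|_2^2\le\cE_h(u)$ by the spectral theorem, because $xe^{-2x}+(1-e^{-x})^2\le1-e^{-x}$ for $x\ge0$. Adding these inequalities proves the lemma. $\square$

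\subsection{Reduction to bounded noise}\label{trunc}

By (H2), the variable $\exp(C\int_0^T\|A\|dt)$ is integrable for all $C$ and $T$, and $w_\alpha$ is finite. Being convex, $w_\alpha$ is continuous.

Replace $a$ by zero wherever $\|a\|>\Gamma$, and mark the resulting quantities by $\Gamma$. Isotropy and (H1) are preserved, and $w_T^\Gamma(\eta)\to w_T(\eta)$ as $\Gamma\to\infty$ by dominated convergence. The truncation changes $\sum_kz_kA_{kk}$ by at most $\epsilon\psi(\|A\|)$, where $\epsilon=|z|\sup_{r>\Gamma}r/\psi(r)\to0$. H\"older's inequality gives
$$
w_\alpha^\Gamma(z)\le(1-\epsilon)\,w_\alpha\Bigl(\frac z{1-\epsilon}\Bigr)+\epsilon\,\Lambda\bigl(\psi(\|a\|)\bigr)\longrightarrow w_\alpha(z).
$$
So it suffices to treat bounded $a$ when we bound $w_T$ from above by positive multiples of values of $w_\alpha$, or from below by negative multiples.

\section{Multi-dimensional equation}

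\subsection{Motion of the frame}

Uniqueness of the Iwasawa decomposition gives
\begin{equation}\label{cocycle}
(g'g)*R=g'*(g*R),\qquad \ell(g'g,R)=\ell(g',g*R)+\ell(g,R).
\end{equation}
Differentiating $Q(t)R=R_tDZ$ we find $R_t^TAR_t=R_t^T\dot R_t+\dot DD^{-1}+D\dot ZZ^{-1}D^{-1}$. The first and last terms have zero diagonal, so
\begin{equation}\label{integral}
z\cdot\ell(Q(T),R)=\int_0^TV_z(Y_t,Q(t)*R)\,dt,\qquad V_z(y,R)=\tr\bigl(\diag(z)R^Ta(y)R\bigr).
\end{equation}
For a frozen frame, isotropy gives
\begin{equation}\label{frozen}
\Lambda(V_z(\cdot,R))=w_\alpha(z)\quad\mbox{for every }R .
\end{equation}
The difficulty is that the frame in (\ref{integral}) moves and is correlated with the noise.

\subsection{Jacobians on partial flags}

We use Harish-Chandra's change of variables formula \cite[Ch.~I, Sec.~5]{Helgason}:
\begin{equation}\label{HC}
\int e^{-2\rho\cdot\ell(g,R)}f(g*R)\,dR=\int f(R)\,dR .
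\end{equation}
By a \emph{partition} we mean a division of $\{1,\dots,d\}$ into blocks of consecutive indices. It defines three objects:
\begin{itemize}
\item the orthogonal projection $\Pi$ of $\mathbb R^d$ that averages the coordinates within each block;
\item the group $K$ of block-diagonal orthogonal matrices;
\item the average $\M f(R)=\int_Kf(RR')dR'$.
\end{itemize}
We call $f$ $K$-invariant if $f(RR')=f(R)$ for $R'\in K$. For such $R'$,
\begin{equation}\label{F1}
g*(RR')\in(g*R)K,\qquad \Pi\ell(g,RR')=\Pi\ell(g,R),
\end{equation}
and for any bounded measurable $f$,
\begin{equation}\label{F2}
\M\bigl[e^{-2(\rho-\Pi\rho)\cdot\ell(g,\cdot)}f(g*\cdot)\bigr](R)=(\M f)(g*R).
\end{equation}
To see this, write $gR=(g*R)b$. Then $g*(RR')=(g*R)(b*R')$ and $\ell(g,RR')=\ell(b,R')$. The matrix $bR'$ is block triangular, so its orthogonal and diagonal factors are those of its diagonal blocks. Taking determinants of these blocks gives (\ref{F1}). On each block, $\rho-\Pi\rho$ is the vector $\rho$ for the size of that block. Applying (\ref{HC}) in each block gives (\ref{F2}).

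\subsection{An invariant norm}

Fix partitions $\cP_0,\dots,\cP_n$, where $\cP_0$ has one block and each $\cP_j$ refines $\cP_{j-1}$. Denote their objects by $\Pi_j,K_j,\M_j$, and note that $\Pi_0\rho=0$. Fix also $0=\kappa_0<\kappa_1<\dots<\kappa_{n+1}=1$ and put
\begin{equation}\label{param}
s_j=\frac{1-\kappa_j}2,\quad c_j=\kappa_{j+1}^2-\kappa_j^2,\quad
\delta_j=(\Pi_j-\Pi_{j-1})\rho,\quad \beta=2\sum_{j=1}^ns_j\delta_j .
\end{equation}
Call $f(y,R)$ \emph{admissible} if it is measurable, $K_n$-invariant and bounded between two positive constants. Define successively
$$
f_n=f,\qquad f_{j-1}=\bigl(\M_{j-1}f_j^{1/s_j}\bigr)^{s_j}\quad(j=n,\dots,0),\qquad N(f)=f_{-1},
$$
where $\M_{-1}$ is integration against $d\mu\,dR$. Since $1/s_j\ge1$, we have $\int f\,d\mu\,dR\le N(f)$.

\begin{lemma}\label{isometry}
Let $g(y)$ be measurable, with $g$ and $g^{-1}$ bounded, and put
$$
(Uf)(y,R)=e^{-\beta\cdot\ell(g(y),R)}f(y,g(y)*R).
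$$
Then $U$ preserves admissibility and $N(Uf)=N(f)$.
\end{lemma}

\noindent\emph{Proof.} Admissibility follows from (\ref{F1}). If $\varphi$ is $K_j$-invariant and $j\ge1$, then
\begin{equation}\label{F3}
\M_{j-1}\bigl[e^{-2\delta_j\cdot\ell}\varphi(g*\cdot)\bigr]=(\M_{j-1}\varphi)(g*\cdot).
\end{equation}
Indeed, the bracket is $K_j$-invariant by (\ref{F1}), and $\M_je^{-2(\rho-\Pi_j\rho)\cdot\ell}=1$ by (\ref{F2}). As $\M_{j-1}=\M_{j-1}\M_j$, we may insert the factor $e^{-2(\rho-\Pi_j\rho)\cdot\ell}$ into the bracket and apply (\ref{F2}) for $\cP_{j-1}$.

Let $\beta_j=2\sum_{1\le i\le j}s_i\delta_i$. The function $\beta_{j-1}\cdot\ell$ is $K_{j-1}$-invariant. So (\ref{F3}) with $\varphi=f_j^{1/s_j}$ gives, by downward induction, $(Uf)_j=e^{-\beta_j\cdot\ell}f_j(y,g*\cdot)$. Since $f_0$ does not depend on $R$, we get $(Uf)_0=f_0$. $\square$

\medskip
Put $r_j=(f_j/f_{j-1})^{1/s_j}$ and $\pi_j=r_0\cdots r_j$. Then $\M_{j-1}r_j=1$. Thus $\pi_j=\M_j\pi_n$ is a probability density with respect to $d\mu\,dR$. If $f$ depends on time, differentiably in the uniform norm, then $\partial_t\ln f_{j-1}=\M_{j-1}[r_j\,\partial_t\ln f_j]$. Therefore
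\begin{equation}\label{deriv}
\partial_t\ln N(f)=\int\pi_n\frac{\partial_tf}f\,d\mu\,dR .
\end{equation}
The next lemma, proved in Appendix A, measures how fast the noise decreases $N$.

\begin{lemma}\label{SV}
For every admissible $f$, with $L_h$ acting on the variable $y$,
$$
\int\pi_n\frac{L_hf}f\,d\mu\,dR\le-\sum_{j=0}^nc_j\int\cE_h\Bigl(\sqrt{\pi_j(\cdot,R)}\Bigr)dR .
$$
\end{lemma}

\section{Isotropic systems}

We first obtain a family of bounds, and then choose its parameters.

\begin{lemma}\label{family}
Assume (H1) and (H2), and let $T>0$.

(i) With the notation (\ref{param}), suppose that $z_j=\Pi_jz_j$ and $\sum_{j=0}^nc_jz_j=\eta+\beta$. Then $w_T(\eta)\le\sum_{j=0}^nc_jw_\alpha(z_j)$.

(ii) For any partition, any $z=\Pi z$ and $|\kappa|<1$,
$$
w_T\bigl((1-\kappa^2)z-(1-\kappa)\Pi\rho\bigr)\le(1-\kappa^2)\,w_\alpha(z).
$$
For $|\kappa|>1$ the reverse inequality holds.
\end{lemma}

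\noindent\emph{Proof.} By Sec.~\ref{trunc} we may take $a$ bounded.

(i) Let $h=T/m$, $V=V_{\eta+\beta}=\sum c_jV_{z_j}$, $G=L_h+V$ and $B=\sum c_jw_\alpha(z_j)$. The operator $G$ is bounded in the uniform norm, and $e^{tG}$ preserves admissibility. Since $V_{z_j}$ is $K_j$-invariant, it has the same integral against $\pi_n$ as against $\pi_j$. So along a solution of $\partial_tf=Gf$, formula (\ref{deriv}) and Lemma~\ref{SV} give
$$
\partial_t\ln N(f)\le\sum_jc_j\int\Bigl[\int V_{z_j}\pi_j\,d\mu-\cE_h(\sqrt{\pi_j})\Bigr]dR\le B+Ch .
$$
The last step is Lemma~\ref{scalar} with (\ref{frozen}), applied for each $R$. The constant $C$ does not depend on $f$ or $h$.

Take $g(y)=e^{ha(y)}$ in Lemma~\ref{isometry} and put $F=(Ue^{hG})^m1$. Then
\begin{equation}\label{discrete}
\int F\,d\mu\,dR\le N(F)\le e^{T(B+Ch)} .
\end{equation}
It remains to find the limit of the left-hand side. The operator $L_h$ generates $\tilde Y_t=Y_{h\nu(t/h)}$, where $\nu$ is an independent Poisson process of unit rate. Put $Q_0={\bf 1}$ and $Q_i=g(\tilde Y_{(i-1)h})Q_{i-1}$. By (\ref{cocycle}) and the Feynman--Kac formula, the left-hand side of (\ref{discrete}) is $\langle\int e^{\Sigma_h}dR\rangle$, where
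$$
\Sigma_h=-\beta\cdot\ell(Q_m,R)+\sum_{i=1}^m\int_{(i-1)h}^{ih}V(\tilde Y_t,Q_i*R)\,dt .
$$
The process $A$ is continuous in mean square, because $P_t$ is strongly continuous. Also $h\nu(t/h)\to t$ in probability. Hence both $a(\tilde Y_t)$ and $a(\tilde Y_{h\lfloor t/h\rfloor})$ converge to $A(t)$ in $L^1[0,T]$, in probability. By Gronwall's inequality, $\max_i\|Q_i-Q(ih)\|\to0$ in probability.

Formula (\ref{integral}) now shows that $\Sigma_h\to\eta\cdot\ell(Q(T),R)$ in probability. The $\Sigma_h$ are uniformly bounded. So (\ref{discrete}) and (\ref{haar}) give $w_T(\eta)\le B$.

(ii) Put $s=(1-\kappa)/2$ and $\beta=2s\Pi\rho$. For $K$-invariant $f$ we now use
$$
N(f)=\Bigl(\int f^{1/s}d\mu\,dR\Bigr)^s,\qquad \pi=(f/N(f))^{1/s}.
$$
This $N$ is preserved by $U$, by (\ref{F3}) with $j=1$, and it satisfies (\ref{deriv}) with $\pi$ in place of $\pi_n$. Appendix A shows that
\begin{equation}\label{SV1}
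\int\pi\frac{L_hf}f\,d\mu\,dR\le-(1-\kappa^2)\int\cE_h(\sqrt\pi)\,dR
\end{equation}
for $|\kappa|<1$, with the reverse inequality for $|\kappa|>1$. For $|\kappa|<1$ repeat the proof of (i) with $V=(1-\kappa^2)V_z$.

For $|\kappa|>1$, Lemma~\ref{scalar} is multiplied by the negative number $1-\kappa^2$. So $\partial_t\ln N\ge(1-\kappa^2)w_\alpha(z)-Ch$. In this case $1/s<1$, and thus $\int F\,d\mu\,dR\ge N(F)$. Both inequalities in (\ref{discrete}) are reversed, with $-Ch$ in place of $Ch$, and the limit is taken as before. $\square$

\medskip
Each ordered $\eta$ determines a chain of partitions as follows. Take the partition into maximal blocks of equal entries of $\eta$. If there are several blocks, $\Pi\rho$ decreases strictly from one block to the next. Subtract from $\eta$ the largest multiple of $\Pi\rho$ that leaves it ordered. At least two blocks then merge. Repeat until one block is left, and number the partitions from the last to the first. We obtain $n\le d-1$ and
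\begin{equation}\label{chain}
\eta=\Pi_0\eta+\sum_{j=1}^nu_j\Pi_j\rho,\quad u_j>0,\qquad
\kappa_j:=\frac1{1+u_j+\dots+u_n}\quad(1\le j\le n).
\end{equation}
As before, $\kappa_0=0$ and $\kappa_{n+1}=1$.

\begin{theorem}\label{main}
Let $A$ be isotropic and satisfy (H1) and (H2), and let $T>0$.

(a) For ordered $\eta$, with the chain (\ref{chain}),
\begin{equation}\label{mainbound}
w_T(\eta)\le\sum_{j=0}^n\bigl(\kappa_{j+1}^2-\kappa_j^2\bigr)\,w_\alpha\bigl(\Pi_j(\eta+\rho)\bigr).
\end{equation}

(b) For every $\eta\in\mathbb R^d$, $w_T(\eta)\le w_\alpha(\eta+\rho)$.

(c) If $\tr A=0$, $1\le k<d$ and $p(p+d)>0$, then
$$
\frac1T\ln\langle E_k^p\rangle\le\frac{p(p+d)}{(p+d/2)^2}\;w_\alpha\bigl((p+d/2)\,\omega_k\bigr).
$$
For $-d<p<0$, $p\ne-d/2$, the reverse inequality holds.

(d) If $A$ is ergodic, then for any partition and any $z=\Pi z$,
\begin{equation}\label{LE}
\bigl(z-\tfrac12\Pi\rho\bigr)\cdot\lambda\le w_\alpha(z).
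\end{equation}
In particular, $J_\alpha(\lambda)\le\rho\cdot\lambda/2$.
\end{theorem}

\noindent\emph{Proof.} (a) By (\ref{chain}), $\eta=\Pi_0\eta+\sum_{i=1}^n(\kappa_i^{-1}-1)\delta_i$. Hence
\begin{equation}\label{zj}
z_j:=\Pi_j(\eta+\rho)=\Pi_0\eta+\sum_{i=1}^j\kappa_i^{-1}\delta_i .
\end{equation}
Since $\sum_{j\ge i}c_j=1-\kappa_i^2$, we get $\sum_jc_jz_j=\Pi_0\eta+\sum_i(\kappa_i^{-1}-\kappa_i)\delta_i=\eta+\beta$. Apply Lemma~\ref{family}(i).

(b) Apply Lemma~\ref{family}(ii) with $\Pi={\bf 1}$ and $\kappa=0$.

(c) For traceless $A$, adding a multiple of $\omega_d$ to the argument changes neither $w_T$ nor $w_\alpha$. The partition into blocks of sizes $k$ and $d-k$ has
\begin{equation}\label{two}
\Pi\rho=\tfrac d2\,\omega_k-\tfrac k2\,\omega_d,\qquad |\Pi\rho|^2=\tfrac14\,dk(d-k).
\end{equation}
Apply Lemma~\ref{family}(ii) with $\kappa=d/(d+2p)$ and $z=\Pi\rho/\kappa$.

(d) Jensen's inequality and (\ref{haar}) give $\eta\cdot\lambda\le w(\eta)$. Insert this into Lemma~\ref{family}(ii), divide by $1-\kappa^2$ and let $\kappa\uparrow1$. For the last claim take $\Pi={\bf 1}$ and the supremum over $z$. $\square$

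\subsection{Gaussian noise}

The scalar part of an isotropic Gaussian process is independent of the rest and factors out of $Q$. We therefore take $\tr A=0$. Let $\sigma>0$ and suppose that
\begin{equation}\label{quad}
w_\alpha(z)=\frac\sigma2\,|z-\Pi_0z|^2 .
\end{equation}
The vectors $\delta_i$ are mutually orthogonal and $\rho\cdot\delta_i=|\delta_i|^2$. By (\ref{zj}), the right-hand side of (\ref{mainbound}) equals
\begin{equation}\label{white}
\frac\sigma2\sum_{i=1}^n(\kappa_i^{-2}-1)|\delta_i|^2=\sigma\rho\cdot\eta+\frac\sigma2|\eta-\Pi_0\eta|^2=:\wh(\eta).
\end{equation}
This is exactly $w_\alpha(\eta+\rho)-w_\alpha(\rho)$, the GLE of white noise.

Let $W$ be a Brownian motion in the space of traceless symmetric matrices, with variance $\sigma t$ in each orthonormal coordinate. The \emph{Ornstein--Uhlenbeck strain} is the stationary solution of
\begin{equation}\label{OU}
\tau\,dS=-S\,dt+dW .
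\end{equation}
Its coordinates have covariance $\sigma\Phi(t)$ with $\Phi(t)=e^{-|t|/\tau}/2\tau$. So $A=S$ belongs to the Gaussian family treated in \cite{IKSZ}, and (\ref{quad}) holds for every $\tau$. It is ergodic and satisfies (H1). Its covariance operator on $[0,T]$ has norm at most $\sigma$ and trace $O(T)$, so (H2) holds with $\psi(r)=r^2/4\sigma$.

\begin{theorem}\label{sharp}
Consider all ergodic traceless isotropic processes that satisfy (H1), (H2) and (\ref{quad}) with a given $\sigma$. Over this class, for every ordered $\eta$ and $1\le k<d$,
$$
\sup w(\eta)=\wh(\eta),\qquad \sup\,(\lambda_1+\dots+\lambda_k)=\frac\sigma2\,k(d-k).
$$
The strain (\ref{OU}) approaches both suprema as $\tau\to0$, and has $\lambda\to0$ as $\tau\to\infty$. For every $\tau>0$ it has $\lambda_1+\dots+\lambda_k<\sigma k(d-k)/2$, so it violates (\ref{claim}).
\end{theorem}

The upper bound for $w$ is (\ref{mainbound}) with (\ref{white}). The upper bound for the LE is (\ref{LE}) with $z=\Pi\rho$ from (\ref{two}). The statements about (\ref{OU}) are proved in Appendix B.

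Now let $A$ be any continuous, centered, traceless, stationary isotropic Gaussian process, with symmetric part $S$ and antisymmetric part $\Omega$. By Schur's lemma, $S$ and $\Omega$ are independent, and the orthonormal coordinates of $S$ are independent processes with a common covariance $\sigma\Phi(t)$. Appendix C proves the following bound without (H1).

\begin{theorem}\label{gauss}
For such a process, suppose that $\Phi$ is integrable and that its Fourier transform satisfies $\hat\Phi\le\hat\Phi(0)=1$. (This holds if $\Phi\ge0$ and $\int\Phi\,dt=1$.) Then for ordered $\eta$ and all $T>0$,
$$
w_T(\eta)\le\wh(\eta)+\frac{\sigma d}8\max_{i\le j}\,(\eta_i-\eta_j)(2-\eta_i+\eta_j).
$$
The last term is at most $\sigma d/8$. It vanishes if each $\eta_k-\eta_{k+1}$ is zero or at least $2$.
\end{theorem}

\section{Conclusion. White noise as an extreme case}

At non-zero correlation time the diagonal rate function does not determine the LE and GLE. Under (H1) and (H2) it bounds them, for any correlation time. If the noise is traceless with a quadratic rate function, the effective $\delta$-process of \cite{IKSZ} gives the least upper bound of the GLE at ordered $\eta$. The derivation of (\ref{claim}) identifies a rate function with the Lagrangian on constant paths. This omits the fluctuations around those paths, whose contribution is also proportional to $T$.

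Reversibility cannot simply be dropped from Theorem~\ref{main}. Let $d=2$, and let $O_t$ be the rotation by $\theta\pm t$, with a uniform angle $\theta$ and an independent fair sign. Put $B=\diag(1,-1)$ and $A=O_tBO_t^T+\dot O_tO_t^T$. This process is bounded, stationary, isotropic and Markovian. The integrals of its diagonal elements are bounded, so $w_\alpha\equiv0$. However, $Q=O_te^{tB}O_0^T$, so $w(1,0)=1$.

We do not claim that (\ref{mainbound}) is optimal for each non-quadratic rate function. We also do not know whether the remainder in Theorem~\ref{gauss} is needed.

\section*{Appendix A: A mixed-norm Stroock--Varopoulos inequality}

We prove Lemma~\ref{SV}. Here $\int$ denotes integration against $\mu(dy)P_h(y,dy')\,dR$. By reversibility this measure is symmetric in $y$ and $y'$. A prime marks a function evaluated at $(y',R)$. Put $v_j=\frac12\ln(r_j/r_j')$ and
$$
H_j=\int\sqrt{\pi_j\pi_j'},\qquad
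C_j=\int\sqrt{\pi_j\pi_j'}\,\cosh\Bigl(\kappa_{j+1}^{-1}\sum_{i=1}^j\kappa_iv_i\Bigr).
$$
Since $f=N(f)\prod_{j=0}^nr_j^{s_j}$,
$$
\int\pi_n\frac{f'}f=\int\prod_{j=0}^nr_j^{1-s_j}(r_j')^{s_j}=\int\sqrt{\pi_n\pi_n'}\;e^{\sum_j\kappa_jv_j}=C_n .
$$
The last equality uses the symmetry, under which each $v_j$ changes sign.

Comparison of Taylor series shows that
\begin{equation}\label{cosh}
\cosh qx\le1-q^2+q^2\cosh x\qquad(|q|\le1),
\end{equation}
with the reverse inequality for $|q|\ge1$. For $j\ge1$ apply it with $q=\kappa_j/\kappa_{j+1}$ and $x=v_j+b$, where $b=\kappa_j^{-1}\sum_{i<j}\kappa_iv_i$. The function $b$ is $K_{j-1}$-invariant, so
$$
\M_{j-1}\Bigl[\sqrt{r_jr_j'}\cosh(v_j+b)\Bigr]=\tfrac12\,\M_{j-1}\bigl[r_je^b+r_j'e^{-b}\bigr]=\cosh b .
$$
It follows that
$$
\kappa_{j+1}^2C_j\le c_jH_j+\kappa_j^2C_{j-1}.
$$
Also $\kappa_1^2C_0=c_0H_0$. Summation gives $C_n\le\sum_jc_jH_j$. The left-hand side in Lemma~\ref{SV} is $(C_n-1)/h$, while $\sum_jc_j=1$ and $1-H_j=h\int\cE_h(\sqrt{\pi_j})\,dR$. This proves the lemma.

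For (\ref{SV1}), put $v=\frac12\ln(\pi/\pi')$. In the same way, $\int\pi f'/f=\int\sqrt{\pi\pi'}\cosh\kappa v$ and $\int\sqrt{\pi\pi'}\cosh v=1$. Now use (\ref{cosh}), or its reverse, with $q=\kappa$.

\section*{Appendix B: The Ornstein--Uhlenbeck strain}

For a symmetric or Hermitian matrix $X$, the sum $2\sum_{i\le k}\ell_i(e^X,{\bf 1})$ is the logarithm of the leading $k\times k$ minor of $e^{2X}$. Expanding this logarithm we find
\begin{equation}\label{expand}
\eta\cdot\ell(e^X,{\bf 1})=\sum_i\eta_iX_{ii}+\sum_{i<j}(\eta_i-\eta_j)|X_{ij}|^2+O(\|X\|^3).
\end{equation}

\subsection*{Short correlation time}

We use a perturbed test function, in the manner of \cite{Kushner}. Let $\tau\le1$ and, without loss of generality, $\sum\eta_i=0$. Put $\Xi=\tau S$, $R=Q*{\bf 1}$ and
$$
\varphi=\ell(e^\Xi Q,{\bf 1})=\ell(e^\Xi,R)+\ell(Q,{\bf 1}).
$$
We have $d\Xi=-S\,dt+dW$ and $dQ=SQ\,dt$. Since $S$ commutes with $\Xi$, these two drifts cancel in $e^\Xi Q$. It\^o's formula gives
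\begin{equation}\label{ito}
d\varphi=\nabla_\Xi\ell(e^\Xi,R)[dW]+\frac\sigma2\Delta_\Xi\ell(e^\Xi,R)\,dt .
\end{equation}
By (\ref{expand}), at $\Xi=0$ the first term is the diagonal of $R^TdW\,R$ and the second is $\sigma\rho\,dt$. The expression through minors shows that the derivatives of $\ell(e^\Xi,R)$ up to third order are bounded by $Ce^{C\|\Xi\|}$. So the coefficients in (\ref{ito}) differ from their values at $\Xi=0$ by at most $C\|\Xi\|e^{C\|\Xi\|}$.

Use Girsanov's theorem to give $W$ the bounded drift $\sigma R\diag(\eta)R^T$ on $[0,T]$. The new measure has relative entropy $\sigma|\eta|^2T/2$; denote its average by $\langle\cdot\rangle_*$. Under it, $\Xi$ is the sum of a centered Gaussian matrix with variance $\sigma\tau/2$ per coordinate and a term of norm at most $\sigma|\eta|\tau$. Therefore (\ref{ito}) yields
$$
\langle\ell(Q(T),{\bf 1})\rangle_*=\sigma(\eta+\rho)T+O\bigl((1+T)\sqrt\tau\bigr).
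$$
The case $\eta=0$ gives $\lambda=\sigma\rho+O(\sqrt\tau)$, and $\rho_1+\dots+\rho_k=k(d-k)/2$. For general $\eta$, Jensen's inequality gives
$$
Tw_T(\eta)\ge\eta\cdot\langle\ell(Q(T),{\bf 1})\rangle_*-\frac\sigma2|\eta|^2T .
$$
Hence $\liminf_{T\to\infty}w_T(\eta)\ge\wh(\eta)-O(\sqrt\tau)$.

\subsection*{Long correlation time}

By (\ref{integral}), $|\lambda|\le\langle\|S\|\rangle\le d\sqrt{\sigma/2\tau}\to0$. A bound of the same order holds for any Gaussian strain with covariance $\sigma\Phi(t/\tau)/\tau$. So the failure of (\ref{claim}) is not caused by the roughness of Ornstein--Uhlenbeck paths.

\subsection*{Arbitrary correlation time}

Let $u(S)=e^{-\|S\|^2}$ and $A'=S+u(S){\bf 1}$. This process satisfies the hypotheses of Theorem~\ref{main}(d), and its LE are $\lambda+\langle u\rangle\omega_d$. Take the partition (\ref{two}), and put $B=\diag(\Pi\rho)$ and $z=\Pi\rho+\epsilon\omega_d/d$. Then (\ref{LE}) for $A'$ reads
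$$
\tfrac12\,\Pi\rho\cdot\lambda+\epsilon\langle u(S)\rangle\le\Lambda\bigl(\tr(BS)+\epsilon u(S)\bigr).
$$
The weight $\exp\int_0^T\tr(BS)dt$ has mean $\exp(\sigma|\Pi\rho|^2T/2+O(1))$. After normalization it shifts $S(t)$ by $\sigma B\int_0^T\Phi(t-t')dt'$. This shift differs from $\sigma B$ by $O(1)$ in $L^1[0,T]$.

We use the Gaussian concentration inequality \cite[Theorem 5.5]{BLM}: a $b$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\ln\langle e^{\epsilon F}\rangle\le\epsilon\langle F\rangle+\epsilon^2b^2/2$, in any dimension. The functional $\int_0^Tu(S)dt$ is $\sqrt T$-Lipschitz in $L^2[0,T]$, and the covariance operator has norm at most $\sigma$. Consequently
$$
\tfrac12\,\Pi\rho\cdot\lambda\le\frac\sigma2|\Pi\rho|^2-\epsilon\bigl(\langle u(S)\rangle-\langle u(S+\sigma B)\rangle\bigr)+\frac\sigma2\epsilon^2 .
$$
The function $X\mapsto\langle u(S+X)\rangle$ is a centered Gaussian function, so the difference in brackets is positive. For small $\epsilon>0$ we get $\Pi\rho\cdot\lambda<\sigma|\Pi\rho|^2$. By (\ref{two}), this is $\lambda_1+\dots+\lambda_k<\sigma k(d-k)/2$. Theorem~\ref{sharp} is proved.

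\section*{Appendix C: Gaussian noise with a general correlation function}

We prove Theorem~\ref{gauss} by adding complex noise that makes the real part of the strain white. The comparison rests on subharmonicity; see \cite{BCE} for related Gaussian inequalities. For complex matrices define $\ell$ as before, with a unitary factor in place of the orthogonal one. Relation (\ref{cocycle}) still holds. We may assume that $\sum\eta_i=0$.

\subsection*{Completing the noise to white noise}

Let $h=T/m$, and let $S_l$ and $\Omega_l$ be the integrals of $S$ and $\Omega$ over $[(l-1)h,lh]$. All products below have later factors on the left. As $h\to0$, $\prod_le^{\Omega_l}e^{S_l}\to Q(T)$ almost surely.

By Plancherel's theorem and $\hat\Phi\le1$, the covariance of the vector $(S_l)_{l\le m}$ is at most $\sigma h$ times the identity. Let $(X_l)$ and $(X_l')$ be centered Gaussian sequences of traceless symmetric matrices with the complementary covariance, independent of each other and of $A$. Then the matrices $W_l=S_l+X_l$ have independent coordinates of variance $\sigma h$. They are independent of each other and of $(X_l',\Omega_l)_{l\le m}$.

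For complex $g$ with $\det g=1$, let $\Delta_k(g)$ be the leading $k\times k$ minor of $g^Tg$, taken without complex conjugation. Put
$$
F(g)=\prod_{k<d}|\Delta_k(g)|^{(\eta_k-\eta_{k+1})/2}.
$$
By the Cauchy--Binet formula, $F(g)\le e^{\eta\cdot\ell(g,{\bf 1})}$, with equality for real $g$. The function
$$
\zeta\mapsto F\Bigl(\prod_le^{\Omega_l}e^{S_l+\zeta(X_l+iX_l')}\Bigr)
$$
is a product of non-negative powers of moduli of entire functions, so it is subharmonic. Its law is the same at all points of the circle $|\zeta|=1$. The sub-mean value inequality gives
\begin{equation}\label{psh}
\Bigl\langle F\Bigl(\prod_le^{\Omega_l}e^{S_l}\Bigr)\Bigr\rangle\le
\Bigl\langle\exp\Bigl[\eta\cdot\ell\Bigl(\prod_le^{\Omega_l}e^{W_l+iX_l'},{\bf 1}\Bigr)\Bigr]\Bigr\rangle .
\end{equation}

\subsection*{One time step}

Fix a unitary matrix $U$ and let $W$ be distributed as $W_l$. Adding a scalar matrix to $W$ does not change $\eta\cdot\ell$. So we may compute with $\langle W_{ab}W_{ce}\rangle=\frac{\sigma h}2(\delta_{ac}\delta_{be}+\delta_{ae}\delta_{bc})$. Put $H=U^*WU$ and $m_{ij}=|(U^TU)_{ij}|^2$. The matrix $(m_{ij})$ is symmetric and doubly stochastic, and
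$$
\langle|H_{ij}|^2\rangle=\frac{\sigma h}2(1+m_{ij}),\qquad
\langle H_{ii}H_{jj}\rangle=\frac{\sigma h}2(\delta_{ij}+m_{ij}).
$$
We have $\sum_{i,j}m_{ij}\eta_i\eta_j=|\eta|^2-\sum_{i<j}m_{ij}(\eta_i-\eta_j)^2$ and $\sum_{i<j}(\eta_i-\eta_j)=2\rho\cdot\eta$. By (\ref{expand}), the term of $e^{\eta\cdot\ell(e^W,U)}$ that is quadratic in $W$ has mean
$$
h\Bigl[\wh(\eta)+\frac\sigma4\sum_{i<j}m_{ij}(\eta_i-\eta_j)(2-\eta_i+\eta_j)\Bigr]\le h\gamma .
$$
Here $\gamma$ is the right-hand side in Theorem~\ref{gauss}, and we used $\sum_{i<j}m_{ij}\le d/2$.

Next fix a real symmetric $X'$. Then $e^{W+iX'}=e^{iX'}g(1)$, where
$$
\dot g(t)=W(t)g(t),\qquad g(0)={\bf 1},\qquad W(t)=e^{-itX'}We^{itX'} .
$$
The unitary factor $e^{iX'}$ does not affect $\ell$. For $t\le1$ we have $\|W(t)\|=\|W\|$ and $\|W(t)-W\|\le2\epsilon\|W\|$, where $\epsilon=\min(1,\|X'\|)$.

Expand $e^{\eta\cdot\ell(g(1),U)}$ in $W$ by means of the Dyson series for $g(1)$. The linear term has mean zero. The quadratic term differs from its value at $X'=0$ by $O(\epsilon\|W\|^2)$. The remainder is $O(\|W\|^3e^{C\|W\|})$. These estimates are uniform in $X'$ and $U$. So, for $h\le1$, the average over $W$ satisfies
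$$
\bigl\langle e^{\eta\cdot\ell(e^{W+iX'},U)}\bigr\rangle\le\exp\bigl[h(\gamma+C\epsilon+C\sqrt h)\bigr].
$$

Condition on all $X_l'$ and $\Omega_l$, and integrate over $W_m,\dots,W_1$ in turn, using (\ref{cocycle}). The right-hand side of (\ref{psh}) is then at most
$$
e^{T(\gamma+C\sqrt h)}\Bigl\langle\exp\Bigl[Ch\sum_l\min(1,\|X_l'\|)\Bigr]\Bigr\rangle .
$$
The last exponent lies in $[0,CT]$ and has mean $O(\sqrt h)$, so this expression tends to $e^{T\gamma}$. Fatou's lemma on the left-hand side of (\ref{psh}) gives $w_T(\eta)\le\gamma$. $\square$

\end{document}
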